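\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{Undecidability of Timer-Independent Positive Stabilization of Linear Impulsive Systems}
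\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
State-feedback design for linear positive impulsive systems admits convex conditions when the gain may depend on the time elapsed since the last jump. We ask whether the design problem without this timer can be solved by any algorithm, and prove that it cannot. There is a fixed rational pair $(A,B)$ for which it is undecidable, given a nonnegative rational jump matrix, whether some constant gain makes the closed loop both positive and exponentially stable under constant dwell-time. No bound or structure is imposed on the gain beyond closed-loop positivity, and every constructed system is stabilized by a gain that switches once between two jumps. Undecidability also holds under range dwell-time and, for jump matrices that are rational up to one fixed scalar factor, under minimum dwell-time. Under constant dwell-time, moreover, the best hybrid $L_\infty\times\ell_\infty$-gain achievable by a constant positivity-preserving feedback cannot be computed within any constant factor, even when a stabilizing gain is supplied. The main tool is a linear cost that forces a three-state positive system with free rates to oscillate.
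\end{abstract}

\section{Introduction}

State-feedback design is unusually simple for linear positive systems. In the LTI case, a gain that keeps the closed loop positive, stabilizes it and bounds its $L_\infty$-gain is obtained from a linear program \cite{AitRami,Briat13}. For switched and impulsive systems under dwell-time constraints, convexity is retained by letting the gain depend on a timer that measures the time since the last jump \cite{Allerhand,Briat17}. Briat \cite{Briat20} developed this approach for the hybrid $L_\infty\times\ell_\infty$ performance of positive impulsive systems. His design conditions are infinite-dimensional linear programs, and they are exact under constant dwell-time. They produce timer-dependent gains even for plants with constant matrices. How to design timer-independent gains is left open in the conclusion of \cite{Briat20}.

This paper addresses a question that comes before the search for convex conditions: can the timer-independent problem be solved by any algorithm at all? When the jumps occur with period one, the problem is to decide whether there is a matrix $K$ such that
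\begin{equation}\label{eq:problem}
A+BK\ \text{ is Metzler}\qquad\text{and}\qquad \rho\big(Je^{A+BK}\big)<1 .
\end{equation}
The whole state is measured and there is only one sequence of impulse times. We prove that \eqref{eq:problem} is nevertheless undecidable, already for one fixed pair $(A,B)$. In particular, it has no exact, computable reformulation as a finite system of linear, semidefinite or bilinear inequalities with rational data. The result extends to range dwell-time and, after multiplying the jump matrix by $e^3$, to minimum dwell-time. We also show that the optimal timer-independent performance level under constant dwell-time cannot be approximated. All these results require the closed loop to be positive. The dimensions are fixed, but we do not estimate them.

The closest results on static feedback concern LTI systems. State feedback with interval bounds on the gain is NP-hard \cite{BT97}. Unconstrained static output feedback was recently shown to be NP-hard \cite{Lofberg,Ahmadi,Barkai}, and complete for the existential theory of the reals \cite{Liu}. These problems are semialgebraic, hence decidable. Undecidability is known for the boundedness of switched systems in discrete time \cite{BT00} and in continuous time \cite{Shevchenko}, including positive ones, and for stabilization by switching \cite{Jungers}. There, the difficulty comes from the infinitely many switching sequences, which have no counterpart in \eqref{eq:problem}. Closer to our method are the reductions of Hilbert's tenth problem to inequalities involving the sine function \cite{Richardson} and to equations between matrix exponentials \cite{Ouaknine}. We borrow from them the idea of representing integers by the periods of an oscillation. We know of no earlier undecidability result for \eqref{eq:problem}.

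Positivity works against this idea. The oscillating modes of an irreducible Metzler matrix are exponentially dominated by its Perron mode. Moreover, the feedback is free to select a matrix that does not oscillate, and a single inequality on a spectral radius is all we have to prevent it. We overcome this with a linear cost on the trajectories of a three-state positive system. The cost is derived from the extremal property of the Erlang distribution found by Aldous and Shepp \cite{Aldous}, modified so that its unique minimizer is a cycle instead of a chain. On a finite horizon, the optimal cost reveals the oscillating mode, up to an error that is roughly the square of the Perron mode. A second construction turns a polynomial inequality involving such costs exactly into a problem of the form \eqref{eq:problem}.\\

\noindent\textbf{Outline.} The results are stated in Section \ref{sec:results}. The two constructions are carried out in Sections \ref{sec:osc} and \ref{sec:real}, and they are combined in Section \ref{sec:proofs}.\\

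\noindent\textbf{Notations.} Inequalities between vectors or matrices are entrywise, and $\succeq$ is the semidefinite order. A matrix is Metzler if its off-diagonal entries are nonnegative. We write $\one$ for a vector of ones, $e_i$ for a standard basis vector, $\col$ for vertical stacking and $\rho$ for the spectral radius. Without a subscript, $\|\cdot\|$ is the vector $1$-norm or its induced norm.

\section{Timer-independent control of linear positive impulsive systems}\label{sec:results}

\subsection{Preliminaries}

We consider the systems
\begin{equation}\label{eq:syst}
\begin{array}{rcll}
\dot x(t)&=&Ax(t)+Bu(t),& t\in(t_k,t_{k+1}],\ k\ge0,\\
x(t_k^+)&=&Jx(t_k)+Ew_d(k),& k\ge1,\\
z_d(k)&=&Cx(t_k)+Fw_d(k),& k\ge1,
\end{array}
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $t_0=0$, the matrix $A$ is Metzler and $J,E,C,F\ge0$. These are the systems of \cite{Briat20} with constant matrices, no control at the jumps and no continuous-time performance channel. Our negative results therefore apply to the larger class as well. With $T_k:=t_{k+1}-t_k$, we use the constant dwell-time $T_k=1$, the range dwell-time $T_k\in[T_{\min},1]$ and the minimum dwell-time $T_k\ge1$.

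\begin{define}
The gain of the feedback $u(t_k+\tau)=K(\tau)x(t_k+\tau)$ is \emph{admissible} if $A+BK(\tau)$ is Metzler for all $\tau$, that is, if the closed loop is internally positive. It \emph{stabilizes} $(A,B,J)$ under a dwell-time constraint if there are $c,\alpha_0>0$ and $\varrho\in(0,1)$ such that, for $w_d\equiv0$ and all impulse sequences obeying the constraint,
\[
\|x(t)\|\le c\,\varrho^ke^{-\alpha_0t}\|x(0)\|,\qquad t\in(t_k,t_{k+1}],\ k\ge0 .
\]
\end{define}

Thus \eqref{eq:problem} says that the constant gain $K$ is admissible and stabilizing under constant dwell-time $1$.

\subsection{Stabilization under dwell-time constraints}

Our main result is that timer-independent stabilization can encode any recursively enumerable set.

\begin{theorem}\label{th:main}
Let $\cH\subset\Z_{\ge0}$ be recursively enumerable. There exist integers $n,m$, matrices $A\in\Z_{\ge0}^{n\times n}$ and $B\in\Q^{n\times m}$, and a computable map $a\mapsto J_a\in\Q_{\ge0}^{n\times n}$ such that, for all $a\in\Z_{\ge0}$ and all $T_{\min}\in(0,1]$, the following statements are equivalent:
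\begin{enumerate}[(a)]
\item $a\in\cH$.
\item An admissible constant gain stabilizes $(A,B,J_a)$ under constant dwell-time $1$.
\item An admissible constant gain stabilizes $(A,B,J_a)$ under range dwell-time $[T_{\min},1]$.
\item There are an admissible constant gain $K$ and a vector $\lambda>0$ such that $J_ae^{(A+BK)T}\lambda<\lambda$ for all $T\in[T_{\min},1]$.
\item An admissible constant gain stabilizes $(A-3I,B,e^3J_a)$ under minimum dwell-time $1$.
\end{enumerate}
Moreover, for every $a$, the system $(A,B,J_a)$ is stabilized under constant dwell-time $1$ by an admissible gain that is constant on $[0,\tau_1]$ and on $(\tau_1,1]$, for some $\tau_1\in(0,1)$.
\end{theorem}

Statement (d) is the stability part of the sufficient condition of \cite[Section 3.4]{Briat20}. Asking a constant gain to satisfy that condition is therefore no easier than the original problem.

\begin{corollary}\label{cor:main}
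If $\cH$ is not recursive, then none of the properties (b)--(e) can be decided from $J_a$. Furthermore, no computable function $b:\Z_{\ge0}\to\Z_{\ge0}$ has the property that, whenever (b) holds, it holds with a gain satisfying $\max_{i,j}|K_{ij}|\le b(a)$.
\end{corollary}

This determines the degree of unsolvability of \eqref{eq:problem}. For rational data, the admissible gains form a rational polyhedron, in which the stabilizing gains are relatively open. Feasibility can hence be confirmed by enumerating rational admissible $K$ and rational $\lambda>0$ and testing $Je^{A+BK}\lambda<\lambda$ with increasing precision. Problem \eqref{eq:problem} is thus equivalent to the halting problem.

\subsection{Stabilization with hybrid $L_\infty\times\ell_\infty$-performance}

For \eqref{eq:syst}, the hybrid $L_\infty\times\ell_\infty$-gain is the $\ell_\infty$-gain of $w_d\mapsto z_d$ with $x(0)=0$. Let $\gamma^*$ be its infimum, under constant dwell-time $1$, over all constant gains that satisfy \eqref{eq:problem}. The next result shows that knowing a stabilizing gain does not help to estimate $\gamma^*$.

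\begin{theorem}\label{th:perf}
Let $\cH\subset\Z_{\ge0}$ be recursively enumerable. There exist rational matrices $A\ge0$, $B$ and $K_0$, a number $\bar\gamma$, and nonnegative rational matrices $J_a,E_a,C_a$ computable from $a$, with the following properties. The signals $w_d$ and $z_d$ are scalar, $K_0$ satisfies \eqref{eq:problem} for every $J_a$ and, for $F=0$,
\[
\gamma^*=0\ \text{ if }a\in\cH,\qquad\qquad 1\le\gamma^*\le\bar\gamma\ \text{ if }a\notin\cH .
\]
\end{theorem}

A feedthrough term $F>0$ adds $F$ to $\gamma^*$. Taking it small shows that no algorithm computes $\gamma^*$ within any prescribed constant factor, even for systems with $0<\gamma^*<\infty$.

\section{Oscillations in a three-state positive system with free rates}\label{sec:osc}

The aim of this section is to construct a cost, linear in the trajectory and polynomial in a parameter $\sigma$, whose optimal value is very close to $-e^{-\sigma}\cos\omega\sigma$.

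\subsection{Preliminaries}

Let $\theta\in(0,1/10]$ be a rational number, to be fixed in Lemma \ref{lem:expose}, and let $\beta=\theta^3$. Define
\[
\Omega=\begin{bmatrix}1&1&1\\1&\beta&\beta\\1&1&\beta\end{bmatrix},\qquad
M_*=\begin{bmatrix}-1&0&\beta\\1&-1&0\\0&1&-1\end{bmatrix},\qquad
\cM=\{M\text{ Metzler}:\ \Omega M\le0\}.
\]
The set $\cM$ is a convex cone that contains $-I$ and $M_*$. If $\zeta\in\mathbb{C}$ and $\zeta^3=\beta$, then
\begin{equation}\label{eq:eig}
\begin{bmatrix}1&\zeta&\zeta^2\end{bmatrix}M_*=(\zeta-1)\begin{bmatrix}1&\zeta&\zeta^2\end{bmatrix},
\end{equation}
so the eigenvalues of $M_*$ have real part at most $-0.9$. Every $M\in\cM$ satisfies $\one^\T M\le0$, which gives $e^{Mt}\ge0$ and $\|e^{Mt}\|\le1$ for $t\ge0$. The following bound will be used for nonconstant dwell-times.

\begin{lemma}\label{lem:analytic}
The quantity $t\|Me^{Mt}\|$ is bounded uniformly over $M\in\cM$ and $t>0$.
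\end{lemma}
\begin{proof}
As $\cM$ is a cone, we may take $t=1$. Suppose that $M$ has nonreal eigenvalues $p\pm iq$. Its third eigenvalue $\lambda_0$ then satisfies $p\le\lambda_0\le0$ by the Perron--Frobenius theorem. The classical trace inequality $3\tr M^2\ge3\sum_iM_{ii}^2\ge(\tr M)^2$ yields $3q^2\le(\lambda_0-p)^2\le p^2$. In all cases, then, the eigenvalues $\zeta_1,\zeta_2,\zeta_3$ of $\Xi=(I-M)^{-1}$ lie in the convex set $\{0<|\zeta|\le1,\ |\arg\zeta|\le\pi/6\}$.

On this set, $f(\zeta)=(1-1/\zeta)e^{1-1/\zeta}$ and its first two derivatives are bounded. By the Hermite--Genocchi formula, so are its divided differences of order at most two. Since $\|\Xi\|\le1$, the result follows from Newton's interpolation formula
\[
Me^M=f(\Xi)=f[\zeta_1]I+f[\zeta_1,\zeta_2](\Xi-\zeta_1I)+f[\zeta_1,\zeta_2,\zeta_3](\Xi-\zeta_1I)(\Xi-\zeta_2I).\qedhere
\]
\end{proof}

For a constant or piecewise constant function $M:[0,1]\to\cM$, let $\dot\xi=M\xi$ with $\xi(0)=e_1$. Set
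\begin{equation}\label{eq:moments}
g_0=\col(\xi,\,1-\one^\T\xi),\qquad g_l(t)=l\int_0^t(t-s)^{l-1}g_0(s)\dd s,\quad l=1,\dots,4 .
\end{equation}
Then $g_l\ge0$ and $\one^\T g_l(t)=t^l$ for all $l$, and $\dot g_l=l\,g_{l-1}$ for $l\ge1$. We call
\[
g(M)=\col(g_0(1),\dots,g_4(1))\in[0,1]^{20}
\]
the \emph{moment vector} of $M$. Its entries sum to $5$. The vectors $\xi(1)$ and $\int_0^1t^j\xi(t)\dd t$, $0\le j\le3$, are linear functions of $g(M)$ with rational coefficients.

\subsection{An infinite-horizon cost minimized by the cycle}

For $\eta\in\R^3$ and Hurwitz $M\in\cM$, define
\begin{gather*}
\ell_0(s)=(2s-8)\one+\left(\tfrac{25}{6}s^3-55s^2+181s-132\right)e_1,\qquad \ell=\ell_0+\eta,\\
\Psi(M)=\int_0^\infty\ell(s)^\T e^{Ms}e_1\dd s .
\end{gather*}
The first term of $\ell_0$ selects the Erlang chain $1\to2\to3$ with unit rates, as in \cite{Aldous}. The second term leaves this chain optimal among acyclic systems, but rewards a return from state $3$ to state $1$.

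\begin{lemma}\label{lem:expose}
There exist a rational $\theta\in(0,1/10]$, a vector $\eta\in\Q^3$ and a constant $c_0>0$ such that
\[
\Psi(M)-\Psi(M_*)\ge c_0\min\{1,\|M-M_*\|^2\}\qquad\text{for all Hurwitz }M\in\cM .
\]
\end{lemma}
\begin{proof}
A Hurwitz matrix $M\in\cM$ has a negative diagonal. The inequalities $(\Omega M)_{jj}\le0$ then allow us to write
\[
M=(\Pi-I)\diag(d)^{-1},\qquad
\Pi=\begin{bmatrix}0&\beta v_4&\beta p_3\\ p_1&0&\beta v_6\\ v_2&p_2&0\end{bmatrix},\qquad p_j=1-v_{2j-1}-v_{2j},
\]
where $d>0$ and $v$ belongs to the polytope $\mathcal V=\{v\in\R^6_{\ge0}:p_1,p_2,p_3\ge0\}$. The matrix $M_*$ corresponds to $(d,v)=(\one,0)$. With $S=-M^{-1}=\diag(d)(I-\Pi)^{-1}$, we have $\Psi(M)=\psi_0+\eta^\T Se_1$, where
\[
\psi_0(\beta,d,v)=\one^\T(2S^2-8S)e_1+e_1^\T(25S^4-110S^3+181S^2-132S)e_1 .
\]
Since $\det(I-\Pi)=1$ at $\beta=0$, this rational function is smooth for small $|\beta|$, all $d$, and all $v$ near $\mathcal V$.

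\smallskip\noindent\textbf{Step 1: the case $\beta=0$.} Now $M$ describes an acyclic Markov chain that starts in state $1$ and has mean holding times $d_i$. If $\Theta$ is its absorption time, then $\one^\T e^{Ms}e_1=\mathbb P(\Theta>s)$ and
\[
\psi_0(0,d,v)+48=\mathbb E(\Theta-4)^2-4+(d_1-1)^2(5d_1-6)^2 .
\]
Given the set $\mathcal I$ of visited states, the conditional mean of $(\Theta-4)^2$ is
$(\sum_{i\in\mathcal I}d_i-4)^2+\sum_{i\in\mathcal I}d_i^2$.
For $|\mathcal I|\le2$ this is at least $16/3$, by the Cauchy--Schwarz inequality. For $|\mathcal I|=3$, an event of probability $p_1p_2$, it equals $4+\|d-\one\|_2^2+(\one^\T d-3)^2$. Hence
\begin{equation}\label{eq:erlang}
\psi_0(0,d,v)+48\ge p_1p_2\|d-\one\|_2^2+\tfrac43(1-p_1p_2).
\end{equation}
Both sides vanish on the compact set $\mathcal B=\{(\one,v):v\in\mathcal V,\ v_1=\dots=v_4=0\}$.

\smallskip\noindent\textbf{Step 2: the local estimate.} Choose
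\[
\eta=\eta(\beta)=-(1-\beta)\nabla_d\psi_0(\beta,\one,0),\qquad \psi=\psi_0+\eta(\beta)^\T Se_1 .
\]
This vector is rational for rational $\beta$, and \eqref{eq:erlang} gives $\eta(0)=0$. For $v=0$ we have $Se_1=d/(1-\beta)$, so that $\nabla_d\psi(\beta,\one,0)=0$. At $\beta=0$, inequality \eqref{eq:erlang} also shows that $\nabla_d^2\psi\succeq2I$ and $\partial_{v_j}\psi\ge4/3$, $j\le4$, on $\mathcal B$.

The function $\psi(0,d,v)$ does not depend on $v_5,v_6$. For $j=5,6$ we may therefore write $\partial_{v_j}\psi=\beta\chi_j$, where $\chi_j$ is continuous and equals $\partial_{v_j}\partial_\beta\psi$ at $\beta=0$. On $\mathcal B$ we have $\partial_\beta M=(p_3e_1+v_6e_2)e_3^\T$, and variation of constants gives
\[
\partial_\beta\, e^{Ms}e_1\Big|_{\beta=0}=p_3\,e^{-s}\col\Big(\frac{s^3}{3!},\frac{s^4}{4!},\frac{s^5}{5!}\Big)+v_6\,e^{-s}\col\Big(0,\frac{s^3}{3!},\frac{s^4}{4!}\Big).
\]
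The integral of $(2s-8)e^{-s}s^j/j!$ over $[0,\infty)$ is $2j-6$. The integral of the cubic in $\ell_0$ against $e^{-s}s^3/3!$ is $500-1100+724-132=-8$. Consequently,
\[
\partial_\beta\psi\big|_{\beta=0}=-2p_3+2v_6+\eta'(0)^\T\one\qquad\text{on }\mathcal B,
\]
which gives $\chi_5=2$ and $\chi_6=4$ there.

By compactness, there is a $\delta\in(0,1/2]$ with the following property. For $0<\beta\le\delta$, we have $\nabla_d^2\psi\succeq I$ and $\partial_{v_j}\psi\ge\beta$, $j=1,\dots,6$, on the convex set
\[
\mathcal U=\{(d,v):\ v\in\mathcal V,\ \|d-\one\|_\infty\le\delta,\ v_1,\dots,v_4\le\delta\}.
\]
Integrating from $(\one,0)$ to $(d,0)$ and then to $(d,v)$, we obtain
\[
\Psi(M)-\Psi(M_*)\ge\tfrac12\|d-\one\|_2^2+\beta\|v\|\qquad\text{on }\mathcal U .
\]
Since $M$ is a Lipschitz function of $(d,v)$ on the bounded set $\mathcal U$, the claimed inequality holds there.

\smallskip\noindent\textbf{Step 3: the global estimate.} Let $(d,v)\notin\mathcal U$. Then \eqref{eq:erlang} gives $\psi_0(0,d,v)\ge-48+\delta^2$. Let $M^0$ be the matrix with the same $(d,v)$ and with $\beta=0$, and put $x(s)=e^{Ms}e_1$ and $x^0(s)=e^{M^0s}e_1$. As $M\ge M^0$, variation of constants yields $x\ge x^0$ and
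\[
\|x(s)-x^0(s)\|\le\beta\int_0^\infty\Big(\frac{x_2^0(t)}{d_2}+\frac{x^0_3(t)}{d_3}\Big)\dd t\le2\beta ,
\]
because $\int_0^\infty x_j^0/d_j$ is the probability of visiting state $j$.

Every entry of $\ell_0$ tends to $+\infty$, so $L_0=\int_0^\infty\max_i\max\{1-\ell_{0,i}(s),0\}\dd s$ is finite. For $\beta$ so small that $\|\eta\|_\infty\le1$, we get
\[
\int_0^\infty\ell^\T(x-x^0)\dd s\ge-2\beta L_0,\qquad \int_0^\infty\one^\T x^0\dd s\le\psi_0(0,d,v)+L_0 .
\]
Since $\eta=O(\beta)$, it follows that
\[
\Psi(M)\ge(1-\|\eta\|_\infty)\,\psi_0(0,d,v)-(\|\eta\|_\infty+2\beta)L_0\ge-48+\delta^2-O(\beta),
\]
uniformly outside $\mathcal U$. On the other hand, $\Psi(M_*)=-48+O(\beta)$. For a small enough rational $\theta$, the difference is at least $\delta^2/2$, and the proof is complete.
\end{proof}

The constants $\theta$ and $\eta$ are fixed from now on. Note that $\Psi(M_*)$ is rational.

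\subsection{The finite-horizon cost}

For $r>0$ and $\phi\in\Q^3$, and with $\xi$ as in \eqref{eq:moments}, define
\begin{gather*}
\kappa(r)^\T=\int_0^\infty\ell(r+s)^\T e^{M_*s}\dd s,\\
H(r,\phi,M)=\int_0^1r\,\ell(rt)^\T\xi(t)\dd t+(\kappa(r)+\phi)^\T\xi(1)-\Psi(M_*).
\end{gather*}
The entries of $\kappa$ are polynomials with rational coefficients. Hence $H$ is a polynomial in $r$ and $g(M)$ with rational coefficients, of degree at most four in $r$ and affine in $g(M)$.

\begin{proposition}\label{prop:finite}
We have $H(r,\phi,rM_*)=\phi^\T e^{rM_*}e_1$. Moreover, there is a $c_1>0$ such that, for each $\phi$, all sufficiently large $r$ and all constant $M\in\cM$:
\begin{enumerate}[(a)]
\item $H(r,\phi,M)\ge\phi^\T e^{rM_*}e_1-e^{-1.5r}$;
\item if $H(r,\phi,M)\le c_1$, then $|M_{11}|\ge r/2$.
\end{enumerate}
Finally, there are piecewise constant functions $M^r:[0,1]\to\cM$, each with a single switch, for which $H(r,\phi,M^r)$ tends to a negative limit as $r\to\infty$.
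\end{proposition}
\begin{proof}
Put $\bar M=M/r$ and $x(s)=e^{\bar Ms}e_1$, so that
\[
H=\int_0^r\ell^\T x\dd s+(\kappa(r)+\phi)^\T x(r)-\Psi(M_*).
\]
If $\bar M$ is Hurwitz, this can be written as
\begin{equation}\label{eq:split}
H=\Psi(\bar M)-\Psi(M_*)+\mathcal R_r(\bar M),\qquad \mathcal R_r(\bar M)=(\kappa(r)+\phi)^\T x(r)-\int_r^\infty\ell^\T x\dd s .
\end{equation}
The definition of $\kappa$ gives $\mathcal R_r(M_*)=\phi^\T e^{rM_*}e_1$, which proves the first claim. Now fix $\delta_1\in(0,1/2]$ and $L_1$ such that $\|e^{\bar Ms}\|\le L_1e^{-0.85s}$ whenever $\|\bar M-M_*\|\le\delta_1$. Fix also $s_0>0$ such that $\ell(s)>0$ for $s\ge s_0$.

\smallskip\noindent\textbf{Proof of (b).} The entries of $\kappa(r)$ tend to $+\infty$, so $\kappa(r)+\phi\ge0$ for large $r$. For every $M\in\cM$, the matrix $\bar M-r^{-1/2}I$ is Hurwitz and belongs to $\cM$. Using $x\ge0$ and $\|x\|\le1$, we obtain
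\begin{align*}
\Psi(\bar M-r^{-1/2}I)&\le\int_0^r\ell^\T x\dd s+r^{-1/2}\int_0^{s_0}s\|\ell(s)\|_\infty\dd s+\int_r^\infty e^{-s/\sqrt r}\|\ell(s)\|_\infty\dd s\\
&\le\Psi(M_*)+H+o(1),
\end{align*}
where the $o(1)$ term does not depend on $M$. Let $c_1=c_0\delta_1^2/8$. If $H\le c_1$ and $r$ is large, Lemma \ref{lem:expose} gives
\[
\|\bar M-M_*\|\le\delta_1/2+r^{-1/2}\le\delta_1 .
\]
In particular, $|\bar M_{11}|\ge1/2$.

\smallskip\noindent\textbf{Proof of (a).} The right-hand side of (a) tends to zero, so we may assume $H\le c_1$. Then $\Delta:=\|\bar M-M_*\|\le\delta_1$, and variation of constants gives $\|e^{\bar Ms}-e^{M_*s}\|\le L_1^2se^{-0.85s}\Delta$. Since $\ell$ and $\kappa$ are polynomials, $|\mathcal R_r(\bar M)-\mathcal R_r(M_*)|\le e^{-0.8r}\Delta$ for large $r$. By \eqref{eq:split} and Lemma \ref{lem:expose},
\[
H-\phi^\T e^{rM_*}e_1\ge c_0\Delta^2-e^{-0.8r}\Delta\ge-\frac{e^{-1.6r}}{4c_0}\ge-e^{-1.5r}.
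\]

\smallskip\noindent\textbf{Proof of the last claim.} Let $M^r(t)=rM_*$ for $t\le s_0/r$, and $M^r(t)=r(M_*-I)$ afterwards. The terminal term of $H$ tends to zero, and
\[
H(r,\phi,M^r)\to-\int_{s_0}^\infty(1-e^{s_0-s})\,\ell(s)^\T e^{M_*s}e_1\dd s<0 .\qedhere
\]
\end{proof}

We now choose $\phi$ from the real parts of the left eigenvectors \eqref{eq:eig}. Let $\omega=\sqrt3\,\theta/(2+\theta)$, and define three costs and three target functions by
\begin{align*}
G_\pm(\sigma,M)&=H\Big(\frac{\sigma}{1-\theta},\ \pm\col(1,\theta,\theta^2),\ M\Big),& f_\pm(\sigma)&=\pm e^{-\sigma},\\
G_c(\sigma,M)&=H\Big(\frac{\sigma}{1+\theta/2},\ \col\big(-1,\tfrac\theta2,\tfrac{\theta^2}2\big),\ M\Big),& f_c(\sigma)&=-e^{-\sigma}\cos\omega\sigma .
\end{align*}
In each case $\phi^\T e^{rM_*}e_1$ equals the target function, and $1.5r\ge1.4\sigma$. Proposition \ref{prop:finite} thus gives the following.

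\begin{corollary}\label{cor:blocks}
For $j\in\{+,-,c\}$ and all sufficiently large $\sigma$, we have $G_j(\sigma,M)\ge f_j(\sigma)-e^{-1.4\sigma}$ for every $M\in\cM$, and $G_j(\sigma,M)=f_j(\sigma)$ for some $M\in\cM$.
\end{corollary}

We write $P=2\pi/\omega$ for the period, and note that $P>70$.

\section{Polynomial inequalities as stabilization problems}\label{sec:real}

This section builds a plant whose admissible gains consist of scalars $y_i\in[0,1]$ and matrices $M_j\in\cM$, and which is stable exactly when a prescribed polynomial is negative. Fix the number $n_y$ of scalars, the number $n_b$ of matrices and a degree bound $h$. Let $N=1+\binom{n_y+h}{h}$, and let $Z$ be the $N\times N$ matrix with ones on the superdiagonal and zeros elsewhere.

\subsection{The continuous-time part}

The pair $(A,B)$ is defined by
\begin{equation}\label{eq:flow}
\begin{aligned}
&\dot x^{\rm h}=0,\qquad \dot x^{\rm r}=x^{\rm h},\qquad \dot x^{\rm s}=Zx^{\rm s},\\
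&\dot x_i^+=Z^\T x_i^++e_1u_i,\qquad \dot x_i^-=Z^\T x_i^-+e_1(x_1^{\rm s}-u_i),\\
&\dot q_i^+=u_i,\qquad \dot q_i^-=x_1^{\rm s}-u_i,\\
&\dot\xi_j=\hat u_j,\qquad \dot\mu_j=-\Omega\hat u_j,\qquad \dot g_{j,l}=l\,g_{j,l-1},
\end{aligned}
\end{equation}
for $i=1,\dots,n_y$, $j=1,\dots,n_b$ and $l=1,\dots,4$. The inputs are $u_i\in\R$ and $\hat u_j\in\R^3$. The states are $x^{\rm h},x^{\rm r},x^{\rm s},x_i^\pm\in\R^N$, $q_i^\pm\in\R$, $\xi_j,\mu_j\in\R^3$ and $g_{j,l}\in\R^4$. Here $x_1^{\rm s}$ is the first entry of $x^{\rm s}$, and $g_{j,0}:=\col(\xi_j,e_1^\T\mu_j)$. We denote by $x^{\rm g}\in\R^{20n_b}$ the vector of all $g_{j,l}$ with $0\le l\le4$. The matrix $A$ has nonnegative integer entries and $B$ is rational.

Positivity alone imposes the structure that we need on the gain.

\begin{lemma}\label{lem:adm}
A constant gain is admissible for \eqref{eq:flow} if and only if it has the form
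\[
u_i=y_ix_1^{\rm s},\quad y_i\in[0,1],\qquad\qquad \hat u_j=M_j\xi_j,\quad M_j\in\cM .
\]
\end{lemma}
\begin{proof}
Consider the coefficient $k$ of a state coordinate other than $x_1^{\rm s}$ in $u_i$. In the corresponding column of $A+BK$, the pair $(k,-k)$ appears in the first rows of $x_i^\pm$ and again in the rows of $q_i^\pm$. At least one of the two pairs is off the diagonal, so $k=0$. For the coordinate $x_1^{\rm s}$, both pairs equal $(y_i,1-y_i)$.

Consider next the coefficient $k\in\R^3$ in $\hat u_j$ of a coordinate that does not belong to $\xi_j$. The rows of $\xi_j$ give $k\ge0$. At least two rows of $\mu_j$ are off the diagonal, so some entry of $\Omega k$ is nonpositive. As $\Omega>0$, we get $k=0$. For the columns of $\xi_j$, the Metzler property says exactly that $M_j\in\cM$. The remaining rows of $A+BK$ are those of $A$.
\end{proof}

Let $V\in\R_{\ge0}^{n\times N}$ map a vector $s$ to the state with $x^{\rm h}=x^{\rm s}=s$, with $\xi_j=(\one^\T s)e_1$ for all $j$, and with all other components zero. Let $g=\col(g(M_1),\dots,g(M_{n_b}))$. Starting from $Vs$, the closed loop satisfies
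\begin{equation}\label{eq:resp}
\begin{gathered}
x^{\rm r}(T)=Ts,\qquad x_i^+(1)=y_i\Gamma s,\qquad x_i^-(1)=(1-y_i)\Gamma s,\\
q_i^+(1)=y_i\sum_{l=1}^N\frac{s_l}{l!},\qquad x^{\rm g}(1)=g\,\one^\T s,
\end{gathered}
\end{equation}
where $\Gamma_{pl}=1/(p+l-1)!$. Indeed, $x_1^{\rm s}(t)=\sum_ls_lt^{l-1}/(l-1)!$ and
\[
(\Gamma s)_p=\int_0^1\frac{(1-t)^{p-1}}{(p-1)!}\,x_1^{\rm s}(t)\dd t .
\]
The matrix $\Gamma$ is invertible, since $\Gamma s=0$ makes $x_1^{\rm s}$ orthogonal on $[0,1]$ to all polynomials of degree less than $N$, including itself. The formulas \eqref{eq:resp} remain valid when the $M_j$ are piecewise constant functions of the timer.

For a constant admissible gain, put $X(T)=e^{(A+BK)T}V$. The components of $X(T)$ other than $\xi_j,\mu_j,g_{j,l}$ are polynomials in $T$ with bounded degrees and coefficients. For the others, we use $\mu_j=\Omega(\xi_j(0)-\xi_j)$, Lemma \ref{lem:analytic} and \eqref{eq:moments}. This shows that, uniformly in $K$, the matrix $X$ is bounded on $[0,1]$ and $\|\dot X(T)\|=O(e^T)$ on $[1/2,\infty)$. Hence there is an integer $L_2$, independent of $K$, such that
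\begin{equation}\label{eq:lip}
\|X(T)-X(1)\|\le L_2\,|e^{T-1}-1|,\qquad T\ge0 .
\end{equation}

\subsection{The jump matrix}

The jump matrix will be $J=VR$ for some $R\in\Q_{\ge0}^{N\times n}$. If $\Phi(T)$ denotes the closed-loop transition matrix of the flow over $[0,T]$, then $J\Phi(T)$ has the same spectral radius as
\[
W(T):=R\Phi(T)V\ge0 .
\]
The proof below uses two known devices: the representation of a polynomial as a determinant \cite{Valiant}, and the embedding of a signed matrix as a small perturbation of a uniform stochastic matrix \cite{Turakainen,Akshay}.

\begin{theorem}\label{th:real}
Let $\cF(y,g)$ be a polynomial with rational coefficients, of degree at most $h$ in $y$ and affine in $g$. From $\cF$ one can compute a rational matrix $R\ge0$ and a rational number $\eps'>0$ such that the following hold for all $y\in[0,1]^{n_y}$ and all piecewise constant $M_j$ with values in $\cM$:
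\begin{enumerate}[(a)]
\item $W(1)>0$, and $\rho(W(1))-1$ has the same sign as $\cF(y,g)$.
\item If $\cF(y,g)<0$, then $\frac1N\one^\T(I-W(1))^{-1}\one=-1/(\eps'\cF(y,g))$.
\item If the $M_j$ are constant, then $W(T)\le W(1)$ for $T\in[0,1]$, and $W(T)\le e^{2(T-1)}W(1)$ for $T\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\cF=\sum_{|\alpha|\le h}y^\alpha f_\alpha(g)$, with affine functions $f_\alpha$. The sum runs over $N-1$ multi-indices. For each $\alpha\ne\mathbf 0$, pick an index $i$ with $\alpha_i>0$. Let $Y(y)$ be the matrix, indexed by the multi-indices, whose column $\alpha$ has the single entry $y_i$ in row $\alpha-e_i$, and whose column $\mathbf 0$ vanishes. It is nilpotent, and $e_{\mathbf 0}^\T(I-\eps Y)^{-1}e_\alpha=\eps^{|\alpha|}y^\alpha$. Define
\[
\tilde W=\begin{bmatrix}1&\eps e_{\mathbf 0}^\T\\ b(g)&\eps Y(y)\end{bmatrix},\qquad b_\alpha(g)=\eps'\eps^{-|\alpha|-1}f_\alpha(g).
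\]
A Schur complement gives
\begin{equation}\label{eq:det}
\det(I-\tilde W)=-\eps\, e_{\mathbf 0}^\T(I-\eps Y)^{-1}b(g)=-\eps'\cF(y,g).
\end{equation}

Let $Q$ be a rational matrix whose first column is $\one/N$ and whose other columns form a basis of $\one^\perp$. The first row of $Q^{-1}$ is then $\one^\T$. As $g$ occurs only in the first column of $\tilde W$, we have
\[
Q\tilde WQ^{-1}=\tfrac1N\one\one^\T+W_0+\sum_iy_iW_i+Ug\one^\T
\]
for some rational matrices $W_0,W_i,U$. Set
\[
\Lambda=\frac{1}{2N(1+2n_y+5n_b+2L_2)} .
\]
Choose first $\eps$ and then $\eps'$, positive and rational, so small that two conditions hold. The entries of $W_0$, $W_i\Gamma^{-1}$ and $U$ have modulus at most $\Lambda$. The absolute off-diagonal row sums of $\tilde W$ are at most $1/3$ whenever the entries of $y$ and $g$ lie in $[0,1]$. Such a choice can be computed. Define $R$ by
\begin{align*}
Rx&=R_0x^{\rm r}+\sum_i\Big[(W_i\Gamma^{-1}+\Lambda\one\one^\T)x_i^++\Lambda\one\one^\T x_i^-\Big]+(U+\Lambda\one\one^\T)x^{\rm g},\\
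R_0&=\tfrac1N\one\one^\T+W_0-\Lambda\,\one\one^\T(n_y\Gamma+5n_bI).
\end{align*}
The column sums of $\Gamma$ are less than $2$, so every entry of $R_0$ is at least $1/(2N)$. All other entries of $R$ lie in $[0,2\Lambda]$. In particular, $W(1)\ge R_0>0$. From \eqref{eq:resp} and $\one^\T g=5n_b$, we obtain
\[
W(1)=Q\tilde WQ^{-1}.
\]

\smallskip\noindent\textbf{Proof of (a).} By Gershgorin's theorem, $\tilde W$ has exactly one eigenvalue within distance $1/3$ of $1$, and all its other eigenvalues have modulus at most $1/3$. The first one is real and equals $\rho(W(1))$. Thus $\det(I-\tilde W)$ is a positive multiple of $1-\rho(W(1))$, and \eqref{eq:det} gives the claim.

\smallskip\noindent\textbf{Proof of (b).} The left-hand side is the $(1,1)$ entry of $(I-\tilde W)^{-1}$. This entry is $\det(I-\eps Y)/\det(I-\tilde W)$, and $\det(I-\eps Y)=1$.

\smallskip\noindent\textbf{Proof of (c).} We have $W(T)=TR_0+R'X(T)$, where the entries of $R'$ lie in $[0,2\Lambda]$. Since $2\Lambda L_2\le1/(2N)$, inequality \eqref{eq:lip} yields
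\[
W(T)-W(1)\le\big(T-1+|e^{T-1}-1|\big)R_0 .
\]
For $T\le1$, the scalar factor is $T-e^{T-1}\le0$. For $T\ge1$, it is at most $2(e^{T-1}-1)\le e^{2(T-1)}-1$, and we conclude by using $R_0\le W(1)$.
\end{proof}

\subsection{Example}

\begin{example}[Infinitely many components]
Take $n_y=1$ and $n_b=3$, so that the plant has ten inputs. Let $\sigma=\sigma_*/y$ for a large integer $\sigma_*$, and let
\[
\cF=y^5\big[G_+(\sigma,M_1)+G_c(\sigma,M_2)+G_-(1.3\sigma,M_3)\big].
\]
This is a polynomial in $y$ and $g$. When $\sigma$ is a multiple of $P$, Corollary \ref{cor:blocks} provides matrices for which the bracket equals $-e^{-1.3\sigma}$. When $\sigma$ is an odd multiple of $P/2$, the bracket is at least $2e^{-\sigma}-4e^{-1.3\sigma}>0$ for all matrices. By Theorem \ref{th:real}, the set of solutions of \eqref{eq:problem} has infinitely many connected components. For a positive LTI system without jumps, the corresponding set is semialgebraic and has finitely many.
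\end{example}

\section{Reduction from Hilbert's tenth problem}\label{sec:proofs}

\subsection{Encoding a Diophantine equation}

We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Matiyasevich}. It states that for every recursively enumerable set $\cH\subset\Z_{\ge0}$ there is a polynomial $D\in\Z[a,z_1,\dots,z_\nu]$ such that $a\in\cH$ if and only if $D(a,z)=0$ for some $z\in\Z^\nu$. Let $d_0\ge1$ bound the degree of $D$, and let
\[
\hat D(a,z_1,\dots,z_{\nu+1})=z_{\nu+1}^{d_0}\,D(a,z_1/z_{\nu+1},\dots,z_\nu/z_{\nu+1}).
\]

We take $n_y=\nu+4$ scalars, now labelled $y_0,\dots,y_{\nu+3}$, and $n_b=2\nu+5$ matrices, labelled $M_0$ and $M_i,M_i'$ for $i=1,\dots,\nu+2$. Let $\sigma_*$ be a large integer that does not depend on $a$. For $y_0>0$, set
\[
\sigma=\frac{\sigma_*+a}{y_0},\qquad \sigma_i=\Big(1+\frac{y_i}{10}\Big)\sigma\quad(1\le i\le\nu+2),\qquad \Delta_i=\sigma_i-\sigma_{\nu+2}\quad(1\le i\le\nu+1),
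\]
and
\begin{align*}
\cG_a={}&\hat D(a,\Delta)^2+\frac1\sigma\big(\Delta_{\nu+1}-\lfloor P\rfloor-y_{\nu+3}\big)^2\\
&+\sum_{i=1}^{\nu+2}\big[G_+(\sigma_i,M_i)+G_c(\sigma_i,M_i')\big]+G_-(1.3\sigma,M_0).
\end{align*}
The sum forces each $\sigma_i$ towards a multiple of $P$, and the second term forces $\Delta_{\nu+1}$ to be one period. The last term supplies a small tolerance. The unknowns are represented by differences so that all the $\sigma_i$ can have comparable sizes.

Define $\cF_a=y_0^{2d_0+5}\cG_a$. This is a polynomial in $(y,g)$, affine in $g$, that vanishes at $y_0=0$. Its degree is bounded independently of $a$. Its coefficients are rational and computable from $a$, because $\theta$, $\eta$, $\lfloor P\rfloor$ and $\sigma_*$ are fixed rational constants.

\begin{proposition}\label{prop:dioph}
If $\sigma_*$ is large enough, then for every $a\in\Z_{\ge0}$ the following statements are equivalent:
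\begin{enumerate}[(a)]
\item $D(a,z)=0$ for some $z\in\Z^\nu$.
\item $\cF_a<0$ for some $y\in[0,1]^{n_y}$ and some constant matrices in $\cM$.
\end{enumerate}
Any witness of (b) yields a solution in (a) with $\|z\|_\infty\le|(M_0)_{11}|$. If $M_0$ is allowed to switch once, then $\cF_a<0$ can be achieved for every $a$.
\end{proposition}
\begin{proof}
\textbf{Proof that (a) implies (b).} Put $z_{\nu+1}=1$ and $z_{\nu+2}=0$. For a large integer $L$, take
\[
\sigma=PL/1.05,\qquad \sigma_i=P(L+z_i),\qquad y_{\nu+3}=P-\lfloor P\rfloor .
\]
As $L\to\infty$, we have $y_0\to0^+$ and $y_i\to1/2$ for $1\le i\le\nu+2$, so these values are allowed. The two squares in $\cG_a$ vanish. Choosing the matrices that attain the target values in Corollary \ref{cor:blocks} gives $\cG_a=-e^{-1.3\sigma}<0$.

\smallskip\noindent\textbf{Proof that (b) implies (a).} We have $y_0>0$, $\cG_a<0$ and $\sigma\ge\sigma_*+a$. The constants implied below do not depend on $a$, $\sigma_*$ or the witness. Corollary \ref{cor:blocks} yields
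\[
\hat D(a,\Delta)^2+\frac1\sigma\big(\Delta_{\nu+1}-\lfloor P\rfloor-y_{\nu+3}\big)^2+\sum_{i=1}^{\nu+2}e^{-\sigma_i}(1-\cos\omega\sigma_i)\le(2\nu+6)e^{-1.3\sigma}.
\]
Every term on the left is nonnegative. Since $\sigma_i\le1.1\sigma$, we get $1-\cos\omega\sigma_i=O(e^{-0.2\sigma})$, so each $\sigma_i$ lies within $O(e^{-0.1\sigma})$ of $P\Z$. Hence there are integers $z_i$ such that
\[
\Delta_i=Pz_i+O(e^{-0.1\sigma}),\qquad i=1,\dots,\nu+1 .
\]
For large $\sigma_*$, the bound $|\Delta_i|\le\sigma/10$ gives $|z_i|\le\sigma/2$. The second term gives $|\Delta_{\nu+1}-P|\le2$, and therefore $z_{\nu+1}=1$. The polynomial $\hat D$ has degree at most $2d_0$ and its arguments are $O(\sigma)$. Thus
\[
P^{d_0}D(a,z_1,\dots,z_\nu)=\hat D(a,\Delta)+O(\sigma^{2d_0}e^{-0.1\sigma})=O(\sigma^{2d_0}e^{-0.1\sigma}).
\]
For large $\sigma_*$, the integer $D(a,z_1,\dots,z_\nu)$ must be zero.

The same lower bounds, applied to all terms of $\cG_a$ except the last, give
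\[
G_-(1.3\sigma,M_0)<(2\nu+4)e^{-1.4\sigma}\le c_1 .
\]
Proposition \ref{prop:finite}(b) then shows that $|(M_0)_{11}|\ge\sigma/2\ge\|z\|_\infty$.

\smallskip\noindent\textbf{Proof of the last claim.} Take $y_1=\dots=y_{\nu+3}=0$, so that $\Delta=0$, and let $M_i,M_i'$ attain their target values. As $y_0\to0^+$, all terms of $\cG_a$ except the last tend to zero. With $M_0=M^r$ from Proposition \ref{prop:finite} and $r=1.3\sigma/(1-\theta)$, the last term has a negative limit.
\end{proof}

\subsection{Proofs of the stabilization results}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $h$ bound the degrees of all the $\cF_a$, and let $(A,B)$ be the pair \eqref{eq:flow}. Let $J_a=VR$ be obtained by applying Theorem \ref{th:real} to $\cF_a$. The equivalence of (a) and (b), and the claim about gains with one switch, follow from Lemma \ref{lem:adm}, Theorem \ref{th:real}(a) and Proposition \ref{prop:dioph}.

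\smallskip\noindent\textbf{Proof that each of (c), (d) and (e) implies (b).} Take all dwell-times equal to $1$. For (d), a nonnegative matrix that strictly decreases a positive vector has spectral radius less than one. For (e), the shift by $-3I$ does not change the admissible gains, and $e^3J_ae^{A-3I+BK}=J_ae^{A+BK}$.

\smallskip\noindent\textbf{Proof that (b) implies (d).} Let $K$ be as in (b). Let $\bar s>0$ be a Perron vector of $W(1)$, with eigenvalue $\rho_1<1$, and put $\lambda=V\bar s+\eps_1\one$ with $\eps_1>0$. By Theorem \ref{th:real}(c), for small $\eps_1$ and all $T\in[0,1]$,
\[
J_ae^{(A+BK)T}\lambda=V\big(W(T)\bar s+\eps_1Re^{(A+BK)T}\one\big)\le V\bar s<\lambda .
\]

\smallskip\noindent\textbf{Proof that (b) implies (c) and (e).} We keep the same gain. After each jump, the state has the form $Vs_k$. In case (c) we have $s_{k+1}=W(T_k)s_k$, with $0\le W(T_k)\le W(1)$. In case (e) we have $s_{k+1}=e^{3-3T_k}W(T_k)s_k$, with
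\[
0\le e^{3-3T_k}W(T_k)\le e^{1-T_k}W(1).
\]
Choose $\alpha_0\in(0,1]$ such that $\varrho:=\rho_1e^{\alpha_0}<1$. In the norm $\|s\|_{\bar s}=\max_i|s_i|/\bar s_i$, both cases give
\[
\|s_{k+1}\|_{\bar s}\le\varrho\, e^{-\alpha_0T_k}\|s_k\|_{\bar s}.
\]
It remains to bound the flow between jumps by $O(e^{-\alpha_0\tau})$. In case (c) this holds because $\tau\le1$. In case (e) it holds because $A+BK$ is, up to a permutation, block triangular with diagonal blocks $0$ or in $\cM$. The eigenvalues of $A-3I+BK$ therefore have real part at most $-3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The first claim is immediate. If the function $b$ existed, then by Proposition \ref{prop:dioph} every $a\in\cH$ would admit a solution of $D(a,z)=0$ with $\|z\|_\infty\le b(a)$. A finite search would then decide $\cH$.
\end{proof}

\begin{remark}\label{rem:marginal}
For $a\notin\cH$, we have $\cF_a\ge0$ for all admissible constant gains, with equality at $K=0$. The smallest achievable spectral radius is then exactly one. For $a\in\cH$, the stability margins are very small. Theorem \ref{th:main} therefore concerns exact stabilizability, and it does not exclude an algorithm that approximates the best decay rate.
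\end{remark}

\subsection{Proof of the performance result}

\begin{proof}[Proof of Theorem \ref{th:perf}]
Add one scalar $y_\bullet$ and apply Theorem \ref{th:real} to $\cF=\cF_a-y_\bullet$. An admissible constant gain is now stabilizing if and only if $y_\bullet>\cF_a$. Let $K_0$ be the gain with $y_\bullet=1$ and all other entries zero. It gives $\cF_a=0$, so it is stabilizing for every $a$. Define
\[
E_a=\tfrac1NV\one,\qquad C_ax=N!\,\eps'q_\bullet^+ .
\]
For $x(0)=0$, we have $x(t_k^+)=Vs_k$, where $s_0=0$ and, by \eqref{eq:resp},
\[
s_k=W(1)s_{k-1}+\tfrac1N\one\,w_d(k),\qquad z_d(k)=N!\,\eps'y_\bullet\sum_{l=1}^N\frac{(s_{k-1})_l}{l!}.
\]
For a stabilizing gain, this is a stable positive LTI system. Its $\ell_\infty$-gain $\gamma$ is the steady-state output for $w_d\equiv1$. The steady state is nonnegative and, by Theorem \ref{th:real}(b), its entries sum to $1/(\eps'(y_\bullet-\cF_a))$. Hence
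\[
\frac{y_\bullet}{y_\bullet-\cF_a}\le\gamma\le N!\,\frac{y_\bullet}{y_\bullet-\cF_a}.
\]
If $a\in\cH$, we can take $\cF_a<0$ and $y_\bullet=0$, which gives $\gamma=0$. If $a\notin\cH$, then $\cF_a\ge0$ always holds, and every stabilizing gain has $\gamma\ge1$. Finally, $K_0$ gives $\gamma\le N!=:\bar\gamma$.
\end{proof}

\section{Conclusion}

Under constant dwell-time, positive stabilization of a linear impulsive system is a convex problem when the gain may read the timer, and is equivalent to the halting problem when it may not. Any terminating method for designing timer-independent gains must therefore be conservative or be restricted to a subclass of plants. Since $\rho(J^\T e^{M^\T})=\rho(Je^M)$, the same conclusion holds for the dual problem of choosing a constant continuous-time observer gain that makes the error dynamics positive and stable, as is required for interval observers.

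Several questions remain open. Our construction uses a fixed but large number of states and inputs, and the smallest dimensions for which \eqref{eq:problem} is undecidable are unknown. In view of Remark \ref{rem:marginal}, it is natural to ask whether the infimum of $\rho(Je^{A+BK})$ over the admissible gains is always computable. Finally, Lemma \ref{lem:adm} relies on positivity, and we do not know whether \eqref{eq:problem} remains undecidable when the Metzler constraint is removed.

\end{document}
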